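# The Transfer Modulus: A System-by-System Characterization of Off-Policy Visual Domain Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual policy trained in simulation is to be moved to a new visual domain using $n$ state-labelled images, collected off-policy and without an expert. We determine how well this can be done for every known dynamical system and every data distribution. When one of $M$ candidate encoders aligns the two domains, the minimax error equals the value of an explicit semidefinite program, up to a factor depending only on the effective horizon and a likelihood-ratio bound. A quadratic discriminator derived from the dynamics attains this value. It follows that, under coverage, transfer is possible exactly when the operator from action perturbations to next-state distributions is compact. Process noise with a density always suffices. One noise-free kinematic coordinate can make transfer impossible at every sample size, even with two candidates and a known loss.

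## 1 Introduction

Vision-based imitation policies often fail when the scene changes appearance, and rollouts or demonstrations in the new scene may be unavailable. Liu and Cao [1] proposed to adapt from off-policy images labelled only with the system state. They bound the target imitation loss using a state-conditional divergence between latent distributions, and reduce this divergence with a discriminator. Their driving experiments succeed with a few hundred images.

That bound concerns population quantities. It does not say how many images are needed, which discriminator to use, or whether finitely many images suffice. These questions are delicate because a continuous state is never seen twice. An encoder may have the wrong conditional distribution at almost every state and still look aligned in the data. Whether such an error harms the closed loop depends on the dynamics.

We show that a single quantity, the *transfer modulus*, answers these questions. Our contributions are:

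- **A characterization for every system.** The modulus bounds the minimax transfer error above and below, for every sample size and class size (Theorem 4.1). The ratio of the bounds does not involve the dimension, the number of states, or the coverage.
- **A criterion for transferability.** Under coverage, the error tends to zero if and only if a one-step operator is compact (Theorem 4.2). The obstruction persists when only one known loss matters (Theorem 4.3).
- **A discriminator that attains the modulus.** It needs no smoothness of the observation model and no realizable discriminator class, and it tolerates imperfect alignment (Theorem 5.1).

## 2 Problem Formulation

### 2.1 System and Control Objective

All spaces are standard Borel, and $C$ denotes a universal constant whose value may change. Consider
$$z_{k+1}\sim P(\cdot\mid z_k,u_k),\qquad x_k=X(z_k),\qquad y_k\sim e(\cdot\mid x_k),\qquad z_0\sim\rho_0 .$$
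Here $z_k$ is the full state, $x_k\in\mathcal X$ is the part on which the image $y_k\in\mathcal Y$ depends, and $u_k\in\mathcal U$ is the action. The full state may contain an expert's memory. The objects $P,X,\rho_0$ are known, and $P$ may be deterministic, as in [1].

A policy $\theta$ consists of an encoder $E_\phi$ and a possibly randomized control head. Together with an observation model $e$, it induces an *action law* $\pi(\cdot\mid x)$. Let $P_\pi$ be the resulting kernel on full states. For $\gamma\in(0,1)$ put $H=1/(1-\gamma)$, and define the discounted visitation distribution
$$p_\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\rho_0P_\pi^k .$$

The source model $e_s$ is known and the target model $e_t$ is unknown. Write $\pi_s,\pi_t$ for the two action laws of $\theta$, and $p_s,p_t$ for their visitation distributions. The *transfer gap* is
$$\operatorname{Gap}(\theta)=d_{\rm TV}(p_t,p_s).$$
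It is the largest change in normalized discounted cost over all state costs with values in $[0,1]$.

For a known stage loss $c(z,u)\in[0,1]$, let $\mathcal J_i(\theta)$ be its mean under $z\sim p_i$ and $u\sim\pi_i(\cdot\mid x)$, for $i\in\{s,t\}$. The imitation loss is the case where $c$ measures the distance from $u$ to the expert's action.

### 2.2 Supervision

The only target data are $n$ independent pairs
$$\mathcal B_t=\{(x_i,y_i)\}_{i\le n},\qquad x_i\sim\mu,\quad y_i\sim e_t(\cdot\mid x_i),$$
where $\mu$ is known and arbitrary. We say that $\mu$ *covers* the source if the $x$-marginal of $p_s$ has a density $w$ with respect to $\mu$. It *$\Lambda$-covers* the source if also $w\le\Lambda$. Coverage is assumed only where stated.

### 2.3 Minimax Transfer Error

Fix the system, $\mu$, a source action law $\pi_s$, and $\kappa\in[2,\infty)$. Let $\Theta$ be a class of $M\ge2$ policies, each with source action law $\pi_s$. Call $e_t$ *admissible* if:

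1. every $\theta\in\Theta$ satisfies $\pi_t\le\kappa\pi_s$;
2. some $\theta\in\Theta$ is *aligned*, meaning $\pi_t=\pi_s$.

State-conditional alignment of the latents, as defined in [1], implies alignment in this sense. The first condition is automatic when $\mathcal U$ is finite and $\pi_s\ge1/\kappa$. Proposition 5.2 treats finite action sets without it.

**Definition 2.1.** $R(n,M)$ is the infimum of the numbers $\varepsilon$ with the following property. For every $\mathcal Y$, $e_s$ and $\Theta$ as above, some rule maps $\mathcal B_t$ to $\hat\theta\in\Theta$ so that, for every admissible $e_t$, $\operatorname{Gap}(\hat\theta)\le\varepsilon$ with probability at least $9/10$.

Thus the worst case is taken over the visual problem only. The dynamics and the data distribution are fixed.

## 3 Related Works

### 3.1 Imitation Learning and Transfer

DAgger [2] uses rollouts and an interactive expert. Visitation matching is the objective of adversarial imitation [3], and minimax rates for imitation from demonstrations are studied in [4]. Dean and Recht [5] learn a perception map from state-labelled images under smoothness assumptions. Hu et al. [6] analyze sim-to-real transfer for linear-quadratic systems. Deng and Hanna [7] align encoders using paired trajectories. Our data model is that of [1]. To our knowledge, its sample complexity has not previously been characterized for general dynamics.

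### 3.2 Distribution Testing

Identity testing on $k$ points at confidence $1-e^{-\ell}$ takes order $(\sqrt{k\ell}+\ell)/\varepsilon^2$ samples [8]. Bounds adapted to the null distribution appear in [9, 10]. Bun, Desai and Ferreira Pinto Jr. [11] study identity testing against a fixed class of distinguishers. Berthet and Kanade [12] test between two initial distributions of a reversible chain using its spectrum.

Our problem is conditional: the alternative cannot change the law of $x$, and its error is measured under a different law, after passing through the dynamics. Kernel tests for conditional models appear in [13]. Impossibility results for related conditional problems without smoothness appear in [14, 15]. We identify the systems in which this kind of impossibility affects control, and the rate in all others.

Our proofs borrow three ideas: the truncation proof of Grothendieck's inequality (see [16]), block means for heavy-tailed vectors [17], and reverse hypercontractivity [18] as a tool for converse bounds [19].

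## 4 Transfer Learning via the Transfer Modulus

### 4.1 The Modulus and Its Connection to the Closed Loop

We use two expectations:

- under $\mathbb E_s$, draw $z\sim p_s$, $u\sim\pi_s(\cdot\mid x)$ with $x=X(z)$, and $z'\sim P(\cdot\mid z,u)$;
- under $\mathbb E_\mu$, draw $x\sim\mu$ and $u\sim\pi_s(\cdot\mid x)$.

A *field* is a bounded measurable map $v$ from $\mathcal X\times\mathcal U$ to a real separable Hilbert space such that $\int v(x,u)\,\pi_s(du\mid x)=0$ for every $x$. A target action law corresponds to the scalar field $r=d\pi_t/d\pi_s-1$. Define
$$Tv(z')=\mathbb E_s[v(x,u)\mid z'],\qquad D(v)=\mathbb E_s\|Tv(z')\|,\qquad S_v=\mathbb E_\mu[v\otimes v].$$
The number $D(v)$ measures how much of a perturbation survives one step of the dynamics. The operator $S_v$ measures how visible it is in the data.

**Lemma 4.1.** A policy with field $r$ satisfies
$$\tfrac{\gamma}{4}D(r)\le\operatorname{Gap}(\theta)\le\tfrac{\gamma H}{2}D(r),\qquad \mathcal J_t(\theta)-\mathcal J_s(\theta)\le\operatorname{Gap}(\theta)+|\mathbb E_s[rc]| .$$

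*Proof.* See Appendix 8.1.

**Definition 4.1 (Transfer modulus).** For $\ell\ge1$, let
$$\mathcal V_1=\Big\{v:\|v\|_\infty\le1,\ \operatorname{tr}S_v\le\tfrac{\ell}{n}\Big\},\qquad \mathcal V_2=\Big\{v:\|v\|_\infty\le1,\ \|S_v\|_{\rm HS}\le\tfrac{\sqrt\ell}{n}\Big\},$$
where $v$ ranges over fields. The transfer modulus is
$$\varrho=\varrho(n,\ell)=\sup_{v\in\mathcal V_1\cup\mathcal V_2}D(v).$$

Fields in $\mathcal V_1$ are small where the data lie. Fields in $\mathcal V_2$ may be large everywhere, provided their values at different data points are nearly orthogonal. Orthogonal projections preserve both sets, so finite-dimensional fields suffice in the supremum.

On finite spaces, $D(v)$ is a sum of square roots of linear functions of the Gram matrix of $v$. The constraints are linear or convex quadratic in that matrix. Hence $\varrho$ is the larger of the values of two semidefinite programs.

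**Theorem 4.1.** For every system, every $\pi_s$ and $\mu$, and all $n\ge1$ and $M\ge2$, with $\ell=\log(10M)$,
$$\frac{\gamma}{C}\,\varrho(n,\ell)\ \le\ R(n,M)\ \le\ C\kappa\gamma H\,\varrho(n,\ell).$$

*Proof.* See Appendices 8.3 and 8.4.

**Remark.** The proof shows that the minimax value of $D(r)$ lies between $\varrho/C$ and $C\kappa\varrho$. The horizon enters only through Lemma 4.1. If any two laws $P(\cdot\mid z,u)$ are within total variation distance $1-b$, then $H$ can be replaced by $1/b$.

### 4.2 When Transfer Is Possible

**Theorem 4.2.** Suppose $\mu$ covers the source. The following are equivalent:

1. $R(n,M)\to0$ as $n\to\infty$ for every $M$.
2. $R(n,2)\to0$.
3. The set $\{Tr: r\text{ a scalar field},\ |r|\le1\}$ is relatively compact in $L^1$ of the law of $z'$.

*Proof.* See Appendix 8.5.

One might hope to avoid this obstruction by protecting a single known loss instead of the whole visitation distribution. The next theorem rules this out when the source action is random given the state, for instance because of image noise.

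**Theorem 4.3.** Suppose $z=x$ and $\mu$ $\Lambda$-covers the source. Suppose also that some scalar field $h$ satisfies $|h|\le1$ and $\int h^2\,d\pi_s(\cdot\mid x)\ge\tau>0$ for all $x$. For all $n$ and $M\ge2$ there are a known loss $c$, a source model and a class of $M$ policies with the following property. For every selection rule there is an admissible $e_t$ under which, with probability greater than $1/10$,
$$\mathcal J_t(\hat\theta)-\mathcal J_s(\hat\theta)\ \ge\ \frac{\tau^3\gamma^6}{C\,H^7\Lambda^{3/2}}\ \varrho\big(n,\log(10M)\big)^6 .$$

*Proof.* See Appendix 8.6.

Combine this with Corollary 5.1 below. Under these hypotheses, compactness is also necessary and sufficient for the excess loss to vanish uniformly over known losses.

## 5 Proposed Approach

### 5.1 A Discriminator Derived from the Dynamics

The dual of the program defining $\varrho$ supplies finitely many features that expose every harmful misalignment.

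**Proposition 5.1.** There is a map $F:\mathcal X\times\mathcal U\to\mathbb R^N$, depending only on the system, $\pi_s$, $\mu$, $n$ and $\ell$, with the following properties. First, $\mathbb E_\mu F=0$, and $S_F=\mathbb E_\mu[FF^\top]$ satisfies
$$\|S_F\|_{\rm op}\le n/\ell,\qquad\|S_F\|_{\rm HS}\le n/\sqrt\ell. \tag{1}$$
Second, for every scalar field $r$, the vector $m(r)=\mathbb E_\mu[rF]$ satisfies
$$D(r)\le9\varrho\,\big(\|r\|_\infty+2\|m(r)\|\big),\qquad \varrho^2\|m(r)\|^2\le\mathbb E_s[r^2]. \tag{2}$$

*Proof.* See Appendix 8.2.

Let $u_i$ be the action that $\theta$ produces from $y_i$. The vectors $F(x_i,u_i)$ have mean $m(r)$, and we need only the norm of this mean. Estimating the norm can take far fewer samples than estimating the vector.

**Algorithm 1 (Certificate for one policy).**

1. Set $B=\lceil64\ell\rceil$. If $n<2B$, set $U=0$ and go to step 4.
2. Form $2B$ disjoint blocks of $\lfloor n/(2B)\rfloor$ vectors $F(x_i,u_i)$. Call their means $Y_1,\dots,Y_B,Y'_1,\dots,Y'_B$.
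3. With $I,J$ ranging over subsets of $\{1,\dots,B\}$, compute
$$U=\frac1{B^2}\ \min_{|I|,|J|\ge3B/4}\ \ \max_{I'\subseteq I,\ J'\subseteq J}\ \Big|\sum_{i\in I',\,j\in J'}\langle Y_i,Y'_j\rangle\Big| .$$
4. Return $\widehat D=C_1\varrho\,(\kappa+\sqrt U)$, where $C_1$ is a sufficiently large universal constant.

Step 3 searches $2^{O(\ell)}$ choices of subsets, which is polynomial in $M$ when $\ell=\log(10M)$.

Let $L(\phi)$ be the alignment loss of [1]: the $p_s$-average of the KL divergence from the source to the target law of $E_\phi(y)$ given $x$.

**Theorem 5.1.** For any policy with $\pi_t\le\kappa\pi_s$, with probability at least $1-e^{-\ell}$,
$$D(r)\le\widehat D\le C\Big(\sqrt{\mathbb E_s[r^2]}+\kappa\varrho(n,\ell)\Big).$$
Moreover, $\mathbb E_s[r^2]\le4\kappa L(\phi)$.

*Proof.* See Appendix 8.3.

### 5.2 Policy Selection

Minimizing $\widehat D$ over $\Theta$ gives the upper bound in Theorem 4.1. The certificate also applies when no candidate is aligned and the candidates have different source laws. Write $\varrho_\theta$ for the modulus of the source law of $\theta$.

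**Corollary 5.1.** Suppose each of $M$ policies satisfies $\pi_t\le\kappa\pi_s$ for its own source law, and $\mu$ $\Lambda$-covers each source visitation distribution. For every known loss, there is a rule such that, with probability at least $1-2Me^{-\ell}$,
$$\mathcal J_t(\hat\theta)\le\min_{\theta\in\Theta}\Big\{\mathcal J_s(\theta)+CH\big(\sqrt{\kappa L(\phi)}+\kappa\varrho_\theta(n,\ell)\big)\Big\}+C\kappa\sqrt{\Lambda\ell/n}.$$

*Proof.* See Appendix 8.3.

Unlike the bound in [1], this is a finite-sample guarantee, and it contains no divergence between the raw image distributions. Its coefficient on $\sqrt{L(\phi)}$ is of order $H\sqrt\kappa$, compared with $\sqrt H$ in that population bound.

**Proposition 5.2.** Let $\mathcal U$ be finite, and define $R_\infty$ like $R$ but without the condition $\pi_t\le\kappa\pi_s$. If $\mu$ $\Lambda$-covers the source and $\ell=\log(10M)$, then
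$$\gamma\varrho/C\le R_\infty(n,M)\le CH\Big(\sqrt{|\mathcal U|\,\varrho}+\sqrt{\Lambda\ell/n}\Big).$$
If $\mu$ merely covers the source, Theorem 4.2 holds for $R_\infty$.

*Proof.* See Appendix 8.7.

## 6 Examples

### 6.1 Dynamics with Process Noise

**Proposition 6.1.** Let $\nu$ be a probability measure on full states.

(a) If $\mu$ covers the source and every $P(\cdot\mid z,u)$ is absolutely continuous with respect to $\nu$, then $R(n,M)\to0$.

(b) If $\mu$ $\Lambda$-covers the source and $P(\cdot\mid z,u)\le k\nu$ for all $(z,u)$, then $\varrho^2\le\Lambda(\ell+\sqrt{k\ell})/n$.

(c) On the $d$-dimensional unit torus, let $z=x$ and $x'=x+\frac u4\mathbf e_1+\delta\xi$. Here $u\in\{\pm1\}$, $\xi$ is uniform on $[0,1)^d$, and $1/\delta\ge8$ is an integer. If $\rho_0$, $\mu$ and $\pi_s$ are uniform, then, up to constants depending on $d$,
$$\varrho^2\asymp\min\Big\{1,\ \frac{\ell+\sqrt{\ell\,\delta^{-d}}}{n}\Big\}.$$

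*Proof.* See Appendix 8.8.

In case (c), with $d$ and $\gamma$ fixed, a small gap $\varepsilon$ therefore takes order
$$\frac{\log M+\sqrt{\delta^{-d}\log M}}{\varepsilon^2}$$
images. The count grows as the square root of the number of states that the dynamics can tell apart.

### 6.2 Dynamics with a Noise-Free Coordinate

**Proposition 6.2.** Suppose a real function $q(x)$ has an atomless law under $\mu$ and is almost surely a function of $z'$ under $\mathbb E_s$. Then, for every $n$ and $\ell$,
$$\varrho(n,\ell)\ge\sup\{D(r): r\text{ a scalar field},\ |r|\le1\}.$$
Consequently $R(n,2)$ is at least $1/(C\kappa H)$ times the largest gap of any action law $\pi_t\le\kappa\pi_s$.

*Proof.* Use $q$ to divide $\mathcal X$ into $N$ cells of equal $\mu$-mass, and let $j(x)$ be the cell of $x$. Given $r$, put $v=r\,\mathbf e_{j(x)}\in\mathbb R^N$. Then $\|S_v\|_{\rm HS}\le N^{-1/2}$, so $v\in\mathcal V_2$ for large $N$. Since $z'$ determines $j(x)$, we have $D(v)=D(r)$. The last claim follows from Lemma 4.1 and Theorem 4.1. ∎

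When $z=x$ and $\mu$ has a density, the hypothesis holds for any model with an Euler update of position from velocity: take $q$ to be a coordinate of the next position. It also holds for $x'=Ax+Bu$ whenever some vector $a$ has $a^\top B=0$ and $a^\top A\ne0$: take $q=a^\top Ax$.

For such systems, an aligned encoder and perfect coverage do not guarantee transfer at any sample size. Empirical success on them, as in [1], must draw on further structure, such as regular dependence of the encoded images on the state.

## 7 Future Works

The bounds in Theorem 4.1 differ by a factor of order $\kappa H$, and the bounds for a single known loss are only polynomially related. We have not closed these gaps. Our lower bounds concern selection from a class and allow any measurable observation model. It remains open how the modulus should change for smooth observation models, for rules that combine encoders, and for dependent images taken along a trajectory.

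## References

[1] Y. Liu and S. Cao. State-conditional adversarial learning: An off-policy visual domain transfer method for end-to-end imitation learning. arXiv:2512.05335, 2025.

[2] S. Ross, G. Gordon and D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

[3] J. Ho and S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.

[4] N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.

[5] S. Dean and B. Recht. Certainty equivalent perception-based control. L4DC, 2021.

[6] J. Hu, H. Zhong, C. Jin and L. Wang. Provable sim-to-real transfer in continuous domain with partial observations. arXiv:2210.15598, 2022.

[7] Y. Deng and J. P. Hanna. BIFROST: Bridging invariant feature representation for observation-space sim2real transfer. arXiv:2607.01410, 2026.

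[8] I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. ICALP, 2018.

[9] G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Comput., 2017.

[10] Tilt and hide: Instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.

[11] M. Bun, R. Desai and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

[12] Q. Berthet and V. Kanade. Statistical windows in testing for the initial distribution of a reversible Markov chain. arXiv:1808.01857, 2018.

[13] W. Jitkrittum, H. Kanagawa and B. Schölkopf. Testing goodness of fit of conditional density models with kernels. UAI, 2020.

[14] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist., 2020.

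[15] D. Lee, X. Huang, H. Hassani and E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. JMLR, 2023.

[16] G. Pisier. Grothendieck's theorem, past and present. Bull. Amer. Math. Soc., 2012.

[17] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Ann. Statist., 2019.

[18] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. Geom. Funct. Anal., 2013.

[19] J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. Math. Stat. Learn., 2020.

[20] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. Amer. Math. Soc., 1966.

[21] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[22] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. ZAMM, 1941.

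## 8 Appendix

### 8.1 Proof of Lemma 4.1

Write $P_i=P_{\pi_i}$, and let $\|\cdot\|_1$ be the total mass of the absolute value of a signed measure. Subtracting the identities $p_i=(1-\gamma)\rho_0+\gamma p_iP_i$ gives the standard perturbation formula
$$(p_t-p_s)(I-\gamma P_t)=\gamma\,p_s(P_t-P_s). \tag{3}$$
The measure $p_s(P_t-P_s)$ has density $Tr$ with respect to the law of $z'$, so its norm is $D(r)$. Since $P_t$ contracts $\|\cdot\|_1$,
$$(1-\gamma)\|p_t-p_s\|_1\le\gamma D(r)\le2\|p_t-p_s\|_1 .$$
This is the first claim. Under the mixing condition in the remark after Theorem 4.1, $P_t$ contracts measures of zero total mass by the factor $1-b$, so $1-\gamma$ can be replaced by $b$.

The second claim follows from
$$\mathcal J_t-\mathcal J_s=\int(p_t-p_s)(dz)\int c(z,u)\,\pi_t(du\mid x)+\mathbb E_s[rc].\qquad∎$$

### 8.2 Proof of Proposition 5.1

If $\varrho=0$, then $D$ vanishes on all fields by scaling, and $F=0$ works. Assume $\varrho>0$.

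Let $w$ be the density of the $\mu$-absolutely continuous part of the $x$-marginal of $p_s$. Let $\mathcal N$ be a $\mu$-null set carrying the singular part. Let $\mathcal H$ be the subspace of $L^2(\mu\otimes\pi_s)$ with conditional mean zero given $x$.

**Two convex sets.** We work in the Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$. Let $\mathcal C$ be the convex hull of the operators $r\otimes r$, over scalar fields with $|r|\le1$ and $D(r)>9\varrho$. If $\mathcal C$ is empty, take $F=0$.

Let $\mathcal K$ consist of all $\Sigma\preceq\Sigma_1+\Sigma_2+\Sigma_3$, where:

- $\Sigma_1=\sum_ja_j\otimes a_j$ is a finite sum with $\sum_j\mathbb E_\mu a_j^2\le\ell/n$;
- $\|\Sigma_2\|_{\rm HS}<\sqrt\ell/n$;
- $\Sigma_3=\sum_jb_j\otimes b_j$ is a finite sum with $\sum_j\mathbb E_\mu[wb_j^2]\le\varrho^2$.

The set $\mathcal K$ is convex and open, and it contains $0$.

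**The sets are disjoint.** Suppose $\Sigma=\sum_{j\le J}\lambda_j\,r_j\otimes r_j$ is a convex combination as above that lies in $\mathcal K$. The field $v=(\sqrt{\lambda_j}\,r_j)_{j\le J}$ has $\|v\|_\infty\le1$. By Jensen's inequality,
$$D(v)\ge\sum_j\lambda_jD(r_j)>9\varrho. \tag{4}$$

Douglas's lemma [20] says that $VV^*\preceq WW^*$ implies $V=W\Gamma$ for a contraction $\Gamma$. Apply it with $Vt=\langle t,v\rangle$ and $W=[A_1,\ |\Sigma_2|^{1/2},\ A_3]$, where $A_1t=\sum_j t_ja_j$ and $A_3t=\sum_j t_jb_j$. We obtain $v=v_1+v_2+v_3$ almost everywhere for $\mu\otimes\pi_s$, with
$$\mathbb E_\mu\|v_1\|^2\le\ell/n,\qquad\|S_{v_2}\|_{\rm HS}\le\sqrt\ell/n,\qquad\mathbb E_\mu[w\|v_3\|^2]\le\varrho^2. \tag{5}$$
The last bound holds because $v_3(x,u)$ is a fixed contraction applied to the vector $(b_j(x,u))_j$.

We now make the three parts bounded. Wherever $x\in\mathcal N$, or the decomposition fails, or $\|v_1\|>1$, replace the triple by $(v,0,0)$. At the remaining points with $\|v_3\|>1$, replace it by $(0,0,v)$. These changes preserve (5). The decomposition now holds everywhere, with $\|v_1\|\le1$, $\|v_2\|\le3$, $\|v_3\|\le1$ and $\mathbb E_s\|v_3\|^2\le\varrho^2$.

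Finally, subtract from each part its conditional mean given $x$. This preserves their sum, at most doubles their supremum norms, and decreases their second-moment matrices in the semidefinite order. Then $v_1/2\in\mathcal V_1$, $v_2/6\in\mathcal V_2$ and $D(v_3)\le\varrho$. Hence $D(v)\le9\varrho$, contradicting (4).

**Separation.** By the Hahn–Banach theorem, some operator $K$ has $\langle K,\Sigma\rangle<1$ on $\mathcal K$ and $\langle K,\Sigma\rangle\ge1$ on $\mathcal C$. Since $\mathcal K$ contains the negative semidefinite cone, $K\succeq0$. Testing against each of the three types of summand gives
$$\|K\|_{\rm op}\le n/\ell,\qquad\|K\|_{\rm HS}\le n/\sqrt\ell,\qquad\varrho^2\langle r,Kr\rangle\le\mathbb E_\mu[wr^2]\le\mathbb E_s[r^2].$$

Let $(k_j,f_j)$ be the finitely many orthonormal eigenpairs of $K$ with $k_j>3/4$, and set $F=(\sqrt{k_j}f_j)_j$. Then (1) holds. Since $\|m(r)\|^2\le\langle r,Kr\rangle$, so does the second inequality in (2).

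If $|r|\le1$ and $D(r)>9\varrho$, then $\|m(r)\|^2\ge\langle r,Kr\rangle-3/4\ge1/4$. Thus $|r|\le1$ and $\|m(r)\|<1/2$ imply $D(r)\le9\varrho$. Dividing a nonzero field $r$ by $\|r\|_\infty+2\|m(r)\|$ gives the first inequality in (2). ∎

### 8.3 Proofs of the Upper Bounds

**Lemma 8.1.** Let $n\ge2B$. Apply steps 2 and 3 of Algorithm 1 to i.i.d. vectors with mean $m$ and covariance at most $S$. Put
$$\eta=\big(\ell\|S\|_{\rm op}+\sqrt\ell\,\|S\|_{\rm HS}\big)/n .$$
With probability at least $1-e^{-\ell}$, both $\|m\|^2\le C(U+\eta)$ and $U\le C(\|m\|^2+\eta)$.

*Proof.* The centered block means $X_i=Y_i-m$ and $X_j'=Y_j'-m$ have a common covariance $\Sigma\preceq4BS/n$. Define
$$W=\max_{a\in[-1,1]^B}\sum_j\Big|\Big\langle\sum_ia_iX_i,X_j'\Big\rangle\Big|,\qquad V=\sum_i|\langle m,X_i\rangle|+\sum_j|\langle m,X_j'\rangle| .$$
For a bounded set $\mathcal A$ and independent random signs $\epsilon_j$, symmetrization and contraction [21] give
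$$\mathbb E\sup_{t\in\mathcal A}\sum_j|\langle t,X_j'\rangle|\le B\sup_{t\in\mathcal A}\|\Sigma^{1/2}t\|+2\,\mathbb E\sup_{t\in\mathcal A}\Big\langle t,\sum_j\epsilon_jX_j'\Big\rangle. \tag{6}$$
Applying (6) conditionally on the $X_i$ yields
$$\mathbb EW\le B\,\mathbb E\sup_{\|t\|\le1}\sum_i|\langle\Sigma^{1/2}t,X_i\rangle|+2B^{3/2}\|\Sigma\|_{\rm HS}.$$
A second application gives
$$\mathbb EW\le B^2\|\Sigma\|_{\rm op}+4B^{3/2}\|\Sigma\|_{\rm HS}\le CB^2\eta .$$
Also $\mathbb EV\le CB\|m\|\sqrt\eta$.

The set $\mathcal G=\{W\le4\mathbb EW,\ V\le4\mathbb EV\}$ has probability at least $1/2$. For $N$ independent coordinates, the bounded-differences inequality [21] gives
$$\Pr(\mathcal G)\,\Pr(\text{Hamming distance to }\mathcal G\ge t)\le e^{-t^2/N}.$$
Take $N=2B$ and $t=B/4$. Except with probability $2e^{-B/32}\le e^{-\ell}$, changing at most $B/4$ block means puts the sample in $\mathcal G$.

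On this event, let $I_0,J_0$ index the unchanged blocks. Both have size at least $3B/4$. For all $I'\subseteq I_0$ and $J'\subseteq J_0$,
$$\Big|\sum_{I'\times J'}\langle Y_i,Y_j'\rangle-|I'||J'|\,\|m\|^2\Big|\le4\mathbb EW+4B\,\mathbb EV\le B^2\Delta,$$
where $\Delta=C(\eta+\|m\|\sqrt\eta)$. Choosing $(I,J)=(I_0,J_0)$ gives $U\le\|m\|^2+\Delta$. Any allowed $I,J$ meet $I_0,J_0$ in at least $B/2$ indices each, so $U\ge\|m\|^2/4-\Delta$. The two claims follow. ∎

**Proof of Theorem 5.1.** Note that $|r|\le\kappa$. If $n<2B\le130\ell$, then $r/(12\kappa)\in\mathcal V_1$. So $D(r)\le12\kappa\varrho$, and the displayed bounds hold.

Otherwise, the vectors $F(x_i,u_i)$ have mean $m(r)$ and covariance at most $\kappa S_F$. By (1), Lemma 8.1 applies with $\eta\le2\kappa$. On its event, the first inequality in (2) gives $D(r)\le\widehat D$. The second gives
$$\widehat D\le C\varrho\,(\kappa+\|m(r)\|)\le C\big(\kappa\varrho+\sqrt{\mathbb E_s[r^2]}\big).$$

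Finally, $r^2\le4\kappa(\sqrt{1+r}-1)^2$. The $\pi_s$-integral of $(\sqrt{1+r}-1)^2$ is at most $d_{\rm KL}(\pi_s\|\pi_t)$. By data processing, this is at most the divergence between the latent laws. ∎

**Upper bound in Theorem 4.1.** With $\ell=\log(10M)$, all $M$ certificates are valid with probability at least $9/10$. The aligned policy then has $\widehat D\le C\kappa\varrho$. So the minimizer of $\widehat D$ has $D(r)\le C\kappa\varrho$, and Lemma 4.1 applies. ∎

**Proof of Corollary 5.1.** The proofs of Proposition 5.1 and Theorem 5.1 use only the joint law of $(x,u,z')$. We may therefore replace $z'$ by a bit with conditional mean $c(z,u)$. Then $D(v)$ becomes $2\|\mathbb E_s[cv]\|$. The new modulus is at most $2\sqrt{\Lambda\ell/n}$, because $\|S_v\|_{\rm op}\le\ell/n$ on $\mathcal V_1\cup\mathcal V_2$.

Let $\widehat D'_\theta$ be the resulting certificate. When all $2M$ certificates are valid, Lemma 4.1 gives
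$$\mathcal J_t(\theta)\le\mathcal J_s(\theta)+H\widehat D_\theta+\widehat D'_\theta$$
for every $\theta$. Choose $\hat\theta$ to minimize the right side, and apply the upper bounds in Theorem 5.1. ∎

### 8.4 Proof of the Lower Bound in Theorem 4.1

Assume $\varrho>0$, and let $\mathcal V$ be one of $\mathcal V_1,\mathcal V_2$ on which the supremum of $D$ equals $\varrho$. We first turn a vector field into a random action law that is hard to detect. We then hide an aligned policy among $M-1$ such laws.

Let $\psi(t)=2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function. Put $c_0=\sqrt{2/\pi}$ and $\alpha=1/50$. For a finite-dimensional $v\in\mathcal V$ and a standard Gaussian vector $g$, define
$$a(x,u,u')=v(x,u)-v(x,u'),\qquad r_g(x,u)=\int\psi\big(\alpha\langle g,a(x,u,u')\rangle\big)\,\pi_s(du'\mid x).$$
Since $\psi$ is odd, $r_g$ is a scalar field with $|r_g|\le1$ and $r_{-g}=-r_g$. Also $\|a\|\le2$, and $\mathbb E[aa^\top]=2S_v$ when $x\sim\mu$ and $u,u'$ are independent draws from $\pi_s(\cdot\mid x)$.

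For $\mathbf x=(x_1,\dots,x_n)$, let
$$\mathbf P_{\mathbf x}=\bigotimes_i\pi_s(\cdot\mid x_i),\qquad\mathbf Q_{\mathbf x}=\mathbb E_g\bigotimes_i\big(1+r_g(x_i,\cdot)\big)\pi_s(\cdot\mid x_i).$$

**Lemma 8.2 (Rounding).**

(a) $r_g=c_0\alpha\langle g,v\rangle+6\alpha^3f_g$, where $f$, viewed as a field with values in $L^2$ of the law of $g$, belongs to $\mathcal V$.

(b) $\mathbb E_{\mathbf x\sim\mu^n}\,d_{\rm KL}(\mathbf Q_{\mathbf x}\|\mathbf P_{\mathbf x})\le\ell$.

*Proof.* (a) The function $\chi(t)=\psi(t)-c_0t$ is odd, and $|\chi(t)|\le c_0|t|^3/6$. Therefore
$$\|\chi(\alpha\langle g,a\rangle)\|_{L^2}\le3\alpha^3\|a\| .$$
Since $v$ has conditional mean zero, the decomposition holds with $6\alpha^3f_g=\int\chi(\alpha\langle g,a\rangle)\,\pi_s(du'\mid x)$. It follows that $\|f\|_\infty\le1$ and $\operatorname{tr}S_f\le\frac12\operatorname{tr}S_v$.

Gebelein's inequality [22] says that the absolute correlation between square-integrable functions of two jointly Gaussian variables is at most that between the variables. Thus
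$$\big|\mathbb E_g\,\chi(\alpha\langle g,a\rangle)\,\chi(\alpha\langle g,\tilde a\rangle)\big|\le9\alpha^6|\langle a,\tilde a\rangle| .$$
The squared Hilbert–Schmidt norm of a second-moment operator is the mean squared inner product of two independent copies. Jensen's inequality now gives $\|S_f\|_{\rm HS}\le\frac14\|2S_v\|_{\rm HS}$. So $f\in\mathcal V$ in both cases.

(b) If $\mathcal V=\mathcal V_1$, use convexity of KL and bound KL by the chi-squared divergence. The result is at most
$$n\,\mathbb E_g\mathbb E_\mu r_g^2\le2n\alpha^2\operatorname{tr}S_v\le\ell .$$

If $\mathcal V=\mathcal V_2$, sample as follows. Draw $u_i,u_i'$ independently from $\pi_s(\cdot\mid x_i)$, and put $a_i=a(x_i,u_i,u_i')$. With independent standard normals $\xi_i$, let $Z_i=\alpha\langle g,a_i\rangle+\xi_i$. Output $u_i$ if $Z_i>0$, and $u_i'$ otherwise. Given $g$, the $i$-th output has density $\int2\Phi(\alpha\langle g,a\rangle)\,\pi_s(du'\mid x_i)=1+r_g$ with respect to $\pi_s(\cdot\mid x_i)$. So the outputs have law $\mathbf Q_{\mathbf x}$.

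Given the pairs $(u_i,u_i')$, we have $Z\sim N(0,I+\alpha^2\Gamma)$, where $\Gamma_{ij}=\langle a_i,a_j\rangle$. Replacing this covariance by its diagonal $\Delta$ makes the signs independent and fair, so the outputs then have law $\mathbf P_{\mathbf x}$.

Let $1+\lambda_j$ be the eigenvalues of $\Delta^{-1/2}(I+\alpha^2\Gamma)\Delta^{-1/2}$. They are at least $1/2$, because $I\preceq\Delta\preceq2I$. The divergence between the two Gaussian laws is therefore
$$\tfrac12\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\tfrac12\sum_j\lambda_j^2\le\tfrac{\alpha^4}2\sum_{i\ne j}\langle a_i,a_j\rangle^2 .$$
Its expectation is at most $2\alpha^4n^2\|S_v\|_{\rm HS}^2\le\ell$. Data processing completes the proof. ∎

To hide the aligned policy, we need the divergence in the opposite direction. The next lemma is a consequence of reverse hypercontractivity [18]; we include a direct proof.

**Lemma 8.3 (Resampling).** Let $\mathbf P$ be a product measure, let $\mathbf Q$ have a bounded density with respect to it, and let $0<\beta<1$. Obtain $\mathbf Q^\beta$ from $\mathbf Q$ by independently keeping each coordinate with probability $\beta$ and otherwise redrawing it from $\mathbf P$. Then
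$$d_{\rm KL}(\mathbf P\|\mathbf Q^\beta)\le\frac{\beta}{1-\beta}\,d_{\rm KL}(\mathbf Q\|\mathbf P).$$

*Proof.* Put $b=1-\beta$. Let $N$ be the resampling operator, which is self-adjoint on $L^2(\mathbf P)$. We claim that, for every $f$ bounded between positive constants and every law $\mathbf Q$,
$$\mathbb E_{\mathbf P}\log Nf\ge\mathbb E_{\mathbf Q}\log f-b^{-1}d_{\rm KL}(\mathbf Q\|\mathbf P). \tag{7}$$

For one coordinate, normalize so that $\mathbb E_{\mathbf P}f=1$. Then $Nf=b+\beta f$. The function
$$y\mapsto\log(b+\beta y)+b(y-1)-(y^b-1)/b$$
vanishes at $1$ together with its derivative. It is convex because $(b+\beta y)^2\ge y^\beta\cdot\beta y$. Hence
$$\mathbb E_{\mathbf P}\log Nf\ge b^{-1}(\mathbb E_{\mathbf P}f^b-1)\ge b^{-1}\log\mathbb E_{\mathbf P}f^b,$$
and the variational formula for KL gives (7).

For several coordinates, apply the one-coordinate inequality with the first marginal of $\mathbf Q$. Then apply the induction hypothesis with the conditional law of the other coordinates. The divergences add by the chain rule, which proves (7).

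Now take $f=d\mathbf Q/d\mathbf P+\epsilon$ and let $\epsilon\downarrow0$. Since $N(d\mathbf Q/d\mathbf P)=d\mathbf Q^\beta/d\mathbf P$, the lemma follows. ∎

**Lemma 8.4 (Hiding).** Let $\mathcal E$ be a measurable set of vectors $g$, and let $0<\beta\le\Pr(\mathcal E)/20$. There are a source model and a class of $M$ policies with the following property. For every selection rule, some admissible $e_t$ makes the rule return, with probability greater than $1/10$, a policy whose field is $\beta r_g$ for some $g\in\mathcal E$.

*Proof.* Let $\mathcal Y=\mathcal U^M$. Policy $j$ encodes an observation by its $j$-th coordinate and plays that coordinate. In the source, the coordinates are independent draws from $\pi_s(\cdot\mid x)$.

To construct the target, draw $J$ uniformly from $\{1,\dots,M\}$, and draw independent copies $g_j$ of $g$ conditioned on $\mathcal E$. Given $x$, the coordinates are independent. Coordinate $J$ has law $\pi_s$, and each coordinate $j\ne J$ has law $(1+\beta r_{g_j})\pi_s$. Every such target is admissible.

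Let $\mathbf Q_{\mathbf x,\mathcal E}$ be the mixture $\mathbf Q_{\mathbf x}$ with $g$ conditioned on $\mathcal E$. Revealing whether $g\in\mathcal E$ reveals one bit, so the chain rule gives
$$\Pr(\mathcal E)\,d_{\rm KL}(\mathbf Q_{\mathbf x,\mathcal E}\|\mathbf P_{\mathbf x})\le d_{\rm KL}(\mathbf Q_{\mathbf x}\|\mathbf P_{\mathbf x})+\log2 .$$
Lemmas 8.2 and 8.3 then yield
$$\mathbb E_{\mathbf x}\,d_{\rm KL}(\mathbf P_{\mathbf x}\|\mathbf Q^\beta_{\mathbf x,\mathcal E})\le\frac{\ell+\log2}{19}\le0.29\log M. \tag{8}$$

Arrange the data in $M$ columns, one for each coordinate. Given $\mathbf x$ and $J$, the columns are independent. Column $J$ has law $\mathbf P_{\mathbf x}$ and the others have law $\mathbf Q^\beta_{\mathbf x,\mathcal E}$. Compare this with the experiment in which all columns have the latter law, independently of $J$. The divergence between the experiments is the left side of (8).

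In the second experiment, any rule finds $J$ with probability $1/M$. If it found $J$ with probability at least $0.9$ in the first, data processing would make the divergence at least $0.9\log M-0.33\ge0.4\log M$. This contradicts (8). So, for some realization of the target, the rule misses $J$ with probability greater than $1/10$. ∎

**Conclusion.** Choose a finite-dimensional $v\in\mathcal V$ with $D(v)\ge\varrho/2$. The variable $D(\langle g,v\rangle)$ has mean $c_0D(v)$. By Minkowski's inequality, its second moment is at most $D(v)^2$. The Paley–Zygmund inequality gives
$$\Pr\big(D(\langle g,v\rangle)\ge c_0\varrho/4\big)\ge c_0^2/4>0.15 .$$
By Lemma 8.2(a), $\mathbb E_gD(f_g)\le D(f)\le\varrho$. So $D(f_g)\le20\varrho$ except with probability $0.05$. On a set $\mathcal E$ of probability at least $0.1$,
$$D(r_g)\ge(c_0^2\alpha/4-120\alpha^3)\,\varrho\ge\varrho/500 .$$
Apply Lemma 8.4 with $\beta=1/200$, and then Lemma 4.1. This gives $R(n,M)\ge\gamma\varrho/(4\cdot10^5)$. ∎

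### 8.5 Proof of Theorem 4.2

Statement 1 implies statement 2.

Suppose statement 2 holds. By Theorem 4.1, $\varrho(n,\log20)\to0$. If $|r|,|\tilde r|\le1$ and $\|m(r)-m(\tilde r)\|\le1$, then (2) gives $\|Tr-T\tilde r\|_{L^1}\le36\varrho$. The vectors $m(r)$ lie in a bounded finite-dimensional set. So the set in statement 3 has a finite $36\varrho$-net for every $n$, and it is relatively compact.

Suppose statement 3 holds, and fix $\epsilon>0$. There is a finite partition $\mathcal P$ of the state space such that
$$\|(I-\mathbb E_{\mathcal P})Tr\|_{L^1}\le\epsilon\quad\text{for every scalar field with }|r|\le1,$$
where $\mathbb E_{\mathcal P}$ is conditional expectation on $\mathcal P$. Composing with the map that subtracts the conditional mean given $x$ gives an operator from $L^\infty$ to $L^1$ of norm at most $2\epsilon$.

Grothendieck's inequality [16] says that extending such an operator to Hilbert-valued functions increases its norm by a factor less than $2$. Thus, for finite-dimensional $v\in\mathcal V_1\cup\mathcal V_2$ and any $K>0$,
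$$D(v)\le4\epsilon+\sum_{A\in\mathcal P}\big\|\mathbb E_s[v\,\mathbf 1_{z'\in A}]\big\|\le4\epsilon+|\mathcal P|\Big(\mathbb E_\mu[w\mathbf 1_{w>K}]+K\sqrt{\ell/n}\Big).$$
The last step uses $\|S_v\|_{\rm op}\le\ell/n$. Let $n\to\infty$, then $K\to\infty$, then $\epsilon\to0$. We obtain $\varrho(n,\ell)\to0$ for every $\ell$, and Theorem 4.1 gives statement 1. ∎

### 8.6 Proof of Theorem 4.3

The idea is to use an undetectable error twice. It first moves the visitation distribution, and then it raises the loss at the states that gained mass. We keep the notation of Appendix 8.4 and assume $\varrho>0$. The fields in $\mathcal V$ with values in a given Hilbert space form a convex symmetric set, since $S_{(v+\tilde v)/2}\preceq(S_v+S_{\tilde v})/2$.

**Step 1: the linear response.** For a bounded function $r(x,u)$, let $\xi_r(A)=\mathbb E_s[r\mathbf 1_{x'\in A}]$. Let $G_kr$ be the density of $\gamma^k\xi_rP_s^{k-1}$ with respect to $p_s$, and put $G=\sum_{k\ge1}G_k$.

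Since $\gamma^kp_sP_s^k\le p_s$, each $G_k$ is a positive operator with $G_k1\le1$. Hence $(G_kr)^2\le G_k(r^2)$, and the right side has mean $\gamma^k\mathbb E_sr^2$. Summing over $k$ gives
$$\mathbb E_s[G1]\le H,\qquad\mathbb E_s(Gr)^2\le4H^2\,\mathbb E_sr^2,\qquad\|Gv\|\le\|v\|_\infty\,G1. \tag{9}$$
Also $\big((Gr)p_s\big)(I-\gamma P_s)=\gamma\xi_r$, so $\mathbb E_s|Gr|\ge\gamma D(r)/2$. Applying this to $\langle g,v\rangle$ and averaging over $g$ gives
$$\mathbb E_s\|Gv\|\ge\gamma D(v)/2. \tag{10}$$

For a measurable function $b(x,u)$ with $|b|\le1$, define
$$\Psi_b(v)=\mathbb E_s\big[b\,\langle Gv(x),v(x,u)\rangle\big],\qquad q=\sup_{b,\ v\in\mathcal V}\Psi_b(v)=\sup_{v\in\mathcal V}\mathbb E_s|\langle Gv,v\rangle|\le H .$$
By polarization, for $v,\tilde v\in\mathcal V$ with values in the same space,
$$\big|\mathbb E_s\big[b\,(\langle Gv,\tilde v\rangle+\langle G\tilde v,v\rangle)\big]\big|\le4q. \tag{11}$$

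**Step 2: a lower bound on $q$.** Fix a finite-dimensional $v\in\mathcal V$. Where $w>0$, put
$$\lambda=\big(G1+2H\sqrt{\Lambda/w}\big)^{-1},\qquad W=\lambda\,Gv,$$
and put $W=0$ elsewhere. By (9), we may take $\|W\|\le1$ everywhere. For every vector $t$,
$$\mathbb E_\mu\langle t,W\rangle^2\le\frac{\mathbb E_s\langle t,Gv\rangle^2}{4H^2\Lambda}\le\frac{\mathbb E_s\langle t,v\rangle^2}{\Lambda}\le\mathbb E_\mu\langle t,v\rangle^2 .$$
So $\tilde v=\epsilon hW$ belongs to $\mathcal V$ for every measurable $\epsilon:\mathcal X\to\{\pm1\}$.

Partition $\mathcal X$ into finitely many sets $A_j$ on each of which $W$ varies by at most $\zeta$. Give $\epsilon$ an independent random sign on each set. Apply (11) with $b=\epsilon h$ and average over the signs:
$$\mathbb E_s[h^2\lambda\|Gv\|^2]+\sum_j\mathbb E_s\big[\mathbf 1_{A_j}h\,\langle G(\mathbf 1_{A_j}hW),v\rangle\big]\le4q .$$

On $A_j$, the vector $G(\mathbf 1_{A_j}hW)$ is within $2\zeta\,G1$ of $W\,G(\mathbf 1_{A_j}h)$. Moreover $\lambda|G(\mathbf 1_{A_j}h)|\le1$. The sum over $j$ is therefore at least
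$$-\mathbb E_s|\langle Gv,v\rangle|-2\zeta H\ge-q-2\zeta H .$$
Letting $\zeta\to0$ gives $\tau\,\mathbb E_s[\lambda\|Gv\|^2]\le5q$.

Next, $\mathbb E_s[1/\lambda]\le H+2H\sqrt\Lambda\,\mathbb E_\mu\sqrt w\le3H\sqrt\Lambda$. By Cauchy–Schwarz and (10), taking the supremum over $v$,
$$q\ge\frac{\tau\gamma^2\varrho^2}{60H\sqrt\Lambda}. \tag{12}$$

**Step 3: the loss.** Choose $b$ and a finite-dimensional $v\in\mathcal V$ with $\Psi_b(v)\ge q/2$. Set
$$c=\tfrac12+\tfrac14\Big(b-\int b\,d\pi_s(\cdot\mid x)\Big)\in[0,1].$$
Then $\mathcal J_s=1/2$. For a target field $r$, let $\delta_1=(Gr)p_s$. Equation (3) gives
$$(p_t-p_s-\delta_1)(I-\gamma P_t)=\gamma\,\delta_1(P_t-P_s).$$
By (9), $\|p_t-p_s-\delta_1\|_1\le H^2\|r\|_\infty^2$. Since $4(\mathcal J_t-\mathcal J_s)=\int p_t(dx)\int rb\,d\pi_s(\cdot\mid x)$, we obtain
$$4(\mathcal J_t-\mathcal J_s)\ge\mathbb E_s[rb]+\Psi_b(r)-H^2\|r\|_\infty^3. \tag{13}$$

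**Step 4: rounding and hiding.** Apply Lemma 8.2(a) to $v$. Both $\langle g,v\rangle$ and $f_g$ are fields in $\mathcal V$ with values in $L^2$ of the law of $g$. By (11),
$$\mathbb E_g\Psi_b(r_g)\ge\big(c_0^2\alpha^2/2-24c_0\alpha^4-36\alpha^6\big)q\ge q_0,\qquad q_0:=0.3\,\alpha^2q .$$
Since $\Psi_b(r_g)\le H$, it is at least $q_0/2$ with probability at least $q_0/(2H)$. It is even in $g$, while $\mathbb E_s[r_gb]$ is odd. Hence
$$\mathcal E=\{g:\Psi_b(r_g)\ge q_0/2,\ \mathbb E_s[r_gb]\ge0\}$$
has probability at least $q_0/(4H)$.

Apply Lemma 8.4 with $\beta=q_0/(80H^2)$. For $g\in\mathcal E$, inequality (13) shows that the field $\beta r_g$ has
$$4(\mathcal J_t-\mathcal J_s)\ge\beta^2(q_0/2-H^2\beta)\ge\frac{q^3}{CH^4}.$$
Substituting (12) proves the theorem. ∎

### 8.7 Proof of Proposition 5.2

The lower bound holds because $R_\infty\ge R$.

For the upper bound, fix $0<\tau\le1/|\mathcal U|$, and call $u$ *rare* at $x$ if $\pi_s(u\mid x)<\tau$. Let $\bar u$ equal $u$ if $u$ is not rare, and a fixed most likely source action otherwise. Let $\bar\pi_t,\bar\pi_s$ be the resulting laws of $\bar u$. Define $\bar r=(\bar\pi_t-\bar\pi_s)/\pi_s$ on actions that are not rare, and $\bar r=0$ on the others. This is a scalar field with $|\bar r|\le1/\tau$, and it vanishes for an aligned policy.

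Let $\omega_\theta$ be the probability of a rare action when $z\sim p_s$ and $u\sim\pi_t$. It is at most $|\mathcal U|\tau$ for an aligned policy. For every policy,
$$\|p_s(P_t-P_s)\|_1\le D(\bar r)+2\omega_\theta+2|\mathcal U|\tau .$$

The vectors $F(x_i,\bar u_i)-\mathbb E_\mu F(x,\bar u)$ have mean $m(\bar r)$ and covariance at most $S_F/\tau$. The proof of Theorem 5.1, with $1/\tau$ in place of $\kappa$, therefore gives a certificate $\widehat D$ for $D(\bar r)$.

Estimate $\omega_\theta$ by $\hat\omega_\theta=n^{-1}\sum_iw(x_i)\mathbf 1\{u_i\text{ rare}\}$, and minimize $\widehat D+2\hat\omega_\theta$ over $\Theta$. Compute the certificates with parameter $2\ell$. By scaling, $\varrho(n,2\ell)\le\sqrt2\,\varrho(n,\ell)$, and all certificates are valid with probability at least $0.95$. Let $\eta_n$ bound all the errors $|\hat\omega_\theta-\omega_\theta|$ with probability at least $0.95$. By (3),
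$$R_\infty(n,M)\le CH\big(\varrho/\tau+|\mathcal U|\tau+\eta_n\big).$$

If $w\le\Lambda$, we may assume $\Lambda\ell\le n$ and $|\mathcal U|\varrho\le1$, since otherwise the claim is trivial. Bernstein's inequality gives $\eta_n\le C\sqrt{\Lambda\ell/n}$, and optimizing over $\tau$ gives the stated bound.

If $w$ is only integrable, truncating $w$ in the analysis shows that $\eta_n\to0$ uniformly over targets. So $R_\infty(n,M)\to0$ exactly when $\varrho\to0$, and the proof of Theorem 4.2 applies. ∎

### 8.8 Proof of Proposition 6.1

In (a) and (b), let $f(z'\mid x,u)$ be the conditional density of $z'$ with respect to $\nu$ under $\mathbb E_s$.

(a) The kernel $f$ is integrable for the product of $\nu$ and the law of $(x,u)$. It is therefore an $L^1$-limit of finite sums of product functions. So $r\mapsto\mathbb E_s[r\,f(\cdot\mid x,u)]$ is a norm limit of finite-rank operators from $L^\infty$ to $L^1(\nu)$. This function and $Tr$ are densities of the same signed measure, so statement 3 of Theorem 4.2 holds.

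(b) Between the $L^2$ spaces of $\mathbb E_s$, the operator $T$ is a contraction, and
$$\|T\|_{\rm HS}^2\le\int\frac{\mathbb E_sf(z'\mid x,u)^2}{\mathbb E_sf(z'\mid x,u)}\,\nu(dz')\le k,$$
where the expectations are over $(x,u)$. Hence $\|T^*T\|_{\rm HS}\le\sqrt k$.

For a field with coordinates $v_j$, put $\Sigma=\sum_jv_j\otimes v_j$ in that $L^2$ space. Then $D(v)^2\le\operatorname{tr}(T^*T\Sigma)$. The operator $\Sigma$ has the same nonzero spectrum as $\mathbb E_s[v\otimes v]\preceq\Lambda S_v$. Thus $D(v)^2\le\Lambda\ell/n$ on $\mathcal V_1$, and $D(v)^2\le\Lambda\sqrt{k\ell}/n$ on $\mathcal V_2$.

(c) Here $p_s$ is uniform. The upper bound follows from $\varrho\le1$ and from (b) with $\Lambda=1$ and $k=\delta^{-d}$.

For the lower bound, divide the torus into cubes of side $\delta$, and let $j(x)$ be the cube containing $x$. For $0<a\le1$, put $v=a\,u\,\mathbf e_{j(x)}$. Then $\operatorname{tr}S_v=a^2$ and $\|S_v\|_{\rm HS}=a^2\delta^{d/2}$.

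Given $x'$, the pair $(u,\xi)$ is uniform. So $Tv=\frac a2(\mathbf q_+-\mathbf q_-)$, where $\mathbf q_\pm$ are probability vectors with disjoint supports of size at most $2^d$. Hence $D(v)\ge a\,2^{-(d+1)/2}$. Taking
$$a^2=\min\Big\{1,\ \max\big(\ell,\sqrt{\ell\delta^{-d}}\big)\big/n\Big\}$$
puts $v$ in $\mathcal V_1\cup\mathcal V_2$ and completes the proof. ∎
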